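# Optimal Checkpoint Overlap: Stalls vs. I/O Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time and energy models for non-blocking checkpoints take the overlap between I/O and computation as an input. We determine how much overlap is possible, and what it costs, for a large memory of incompressible pages that are overwritten uniformly at random at $r$ times the I/O bandwidth. Protocols are online and have a bounded buffer. They may send arbitrary functions of the data, computed for free, but their timing may not depend on page contents. We give the exact trade-off between stall time, buffer size and I/O volume. With a sublinear buffer, stalls can be made negligible if and only if $r<e$. For protocols that only copy pages, the threshold is $2$. We deduce the optimal time and energy waste in this model, to leading order when failures are rare.

## 1. Introduction

Long-running applications survive failures by saving their state to stable storage. When the application is frozen during the transfer, the formulas of Young and Daly [2, 3] approximate the best interval between checkpoints. Aupy, Benoit, Hérault, Robert and Dongarra [1] treat checkpoints that run alongside the application, and optimize the period for time and for energy. Their checkpoint occupies the I/O system for a time $C$, during which $\omega C$ units of work get done. The overlap $\omega\in[0,1]$ is a free parameter, and the I/O energy of a checkpoint does not depend on it. Checkpoint costs are also inputs in Vaidya's study of latency [4] and in later time/energy analyses [5, 6].

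Overlap is limited, however, because a running application destroys the state being saved. Copy-on-write [7] rescues old pages just before they are overwritten. Pre-copy [8] sends pages early, and sends them again if they change. Other systems predict the order of the writes [9] or keep extra copies of the state [10]. Erasure codes have been used to protect checkpoints against node loss [11], and to store versions consistently across servers [12]. We know of no earlier lower bound on stalls and I/O volume that covers coded transfers.

How far can a better protocol improve on the results of [1]? We answer this question in a model that makes the writes explicit. Coding turns out to matter, because a parity sent early can replace whichever page is overwritten first. Under the assumptions of Section 2, our contributions are the following.

- For the checkpoint of [1], which saves the state at its start, we find the best $\omega$ on every sequence of writes. An online protocol attains it, so prediction cannot help (Theorem 1).
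- Our main result is the exact trade-off between stall, buffer and I/O volume under uniformly random writes, with and without coding (Theorem 2). With a sublinear buffer and $1<r<e$, full overlap requires sending
$$\frac{1-\ln(1-\ln r)}{r}$$
times the memory size, and this amount suffices. For $r\ge e$, full overlap is impossible.
- For the same workload, we give matching bounds on the leading term of the time and energy waste (Theorem 3). Let $\mu$ be the mean time between failures. With a sublinear buffer and $2<r<e$, coding reduces the optimal time waste from $\Theta(\sqrt{C/\mu})$ to $O(C/\mu)$.

Our codes are Reed–Solomon syndromes, combined in Theorem 1 with Forney's erasure locators [13]. The lower bound uses the convexity of the information carried by a random subset of independent symbols. This fact goes back to Han [14] and is familiar from EXIT functions [15]. The new ingredients are the schedule of the parities and a potential function that proves it optimal.

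## 2. Model

We first describe the application and the protocols, and then their cost in time and energy.

### 2.1 Checkpointing

The state consists of $n$ pages, each an element of a finite field $\mathbb F$ with $|\mathbb F|\ge n$. The link to storage transfers one *packet*, also a field element, in time $C/n$.

The *clock* of the application counts the work done. It advances at unit speed, except when the protocol *stalls* the application. Let $X_t$ be the state at clock $t$. The *trace* lists the clocks and addresses of the writes. Initial and written values are uniform in $\mathbb F$ and independent of each other and of the trace, so the data is incompressible.

In the *uniform workload*, each page is overwritten according to an independent Poisson process of rate $r/C$. Thus $r$ is the ratio of the write rate to the bandwidth. We assume $r>1$.

A protocol obeys the following rules.

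- It has a buffer of $bn+o(n)$ pages, where $b\ge0$.
- It learns the address of a write just before the write takes effect. It may stall at any moment, and it may toss coins.
- Packets and buffer updates are arbitrary functions of the current state, the buffer, the data on storage or in transit, the trace so far, and the coins. A packet is fixed when its transfer starts.
- It may *commit* a current or past state $X_s$ once the contents of storage determine $X_s$. The choice of $s$ may be made in hindsight.
- Its decisions on when to send, stall and commit, and on which state to commit, depend only on the trace so far and the coins.

The trace and the coins are metadata, which storage gets for free. We do not charge for arithmetic or for intercepting writes. A protocol is *copying* if every packet and buffer entry is a verbatim page value, selected using metadata only.

A pair $(\sigma,v)$ is *achievable* if some protocol does the following with probability tending to $1$ as $n\to\infty$. Starting from empty storage, it commits a state within a time bound independent of $n$, stalls for at most $(\sigma+o(1))C$, and sends at most $(v+o(1))n$ packets. The checkpoint of [1] corresponds to $(\sigma,v)=(1-\omega,1)$.

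### 2.2 Energy

As in [1], the platform always draws a power $\mathcal P_{\rm Static}$. Computing adds $\alpha\mathcal P_{\rm Static}$ and I/O adds $\beta\mathcal P_{\rm Static}$.

We use first-order accounting. Consider a failure-free run of $T_{\rm base}$ work units whose initial state is already committed. Let $\bar s$ and $\bar v$ be the expected stall time and link time per work unit. The *age* at clock $t$ is $t-s$, where $X_s$ is the most recent committed state. It is the work that a failure would destroy. Let $\bar a$ be its expected average over the run, and set
$$\mathrm{Waste}_{\alpha,\beta}=\bar s+\beta\bar v+(1+\alpha)\frac{\bar a}{\mu}.\tag{1}$$

This is the extra energy per work unit, in units of $\mathcal P_{\rm Static}$. The case $\alpha=\beta=0$ is the time waste. Scaling $(\alpha,\beta)$ by a factor in $[0,1]$ gives every convex combination of the two objectives. For periodic checkpoints, (1) has the same leading terms as the formulas of [1]. We omit downtime and recovery, which contribute $O(1/\mu)$.

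The *optimal waste* is the infimum of (1) over protocols, after taking lower limits as $n\to\infty$ and then as $T_{\rm base}\to\infty$.

## 3. Optimal overlap

This section deals with a single checkpoint. We build protocols in Sections 3.1 and 3.2, prove the lower bound in Section 3.3, and combine them in Section 3.4. Fix distinct labels $\xi_1,\dots,\xi_n\in\mathbb F$, and let
$$g(x)=x-1-\ln x .$$

### 3.1 Saving the current state

Suppose that storage is empty and that we must save $X_0=(x_1,\dots,x_n)$ with a buffer of $B$ pages. The trace is arbitrary. Let $d_k$ be the clock at which a $k$-th distinct page is overwritten.

- Just after that write, $X_0$ must be determined by the $n-k$ intact pages, the buffer and the packets already started. By counting, at least $k-B$ packets have started. The real time is therefore at least $(k-B-1)C/n$, while the clock is $d_k$.
- Conversely, compute packet $k$ at real time $(k-B-1)^+C/n$, and delay that write until this is done. At most $k-1$ pages have changed at that moment. Choose a monic polynomial $P_k$ of degree $k-1$ that vanishes at their labels, and let the packet be $\sum_iP_k(\xi_i)x_i$. It involves intact pages only, and at most $B$ packets wait at any time. The polynomials $P_1,\dots,P_n$ form a basis of the polynomials of degree less than $n$, so the $n$ packets determine $X_0$.

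**Theorem 1.** *On every trace, the least stall needed to save $X_0$ to empty storage is*
$$\max_k\big((k-B-1)C/n-d_k\big)^+,$$
*even if the trace is known in advance. An online protocol attains it with $n$ consecutive packets.*

For the uniform workload, the fraction of pages changed by clock $tC$ converges uniformly to $1-e^{-rt}$. The stall divided by $C$ then converges to $\max_t(1-e^{-rt}-t-b)^+=(g(r)/r-b)^+$. The best overlap for the checkpoint of [1] is thus
$$\omega=\min\Big(1,\;b+\frac{1+\ln r}{r}\Big).\tag{2}$$

### 3.2 Saving a future state

To beat (2), a protocol must start sending before the saved state exists.

In the rest of Section 3, we measure time in units of $C/r$ and data in units of $\ell=n/r$ pages. Each page is then overwritten at rate $1$, the link has speed $1$, the memory has size $r$, and the buffer has size $rb+o(1)$. A pair $(\sigma,v)$ means a stall of $r\sigma$ and a volume of $rv$.

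For a parameter $m\in[1,r)$, define
$$\lambda=\ln\frac rm,\qquad \zeta=\frac1m-\lambda .$$
When $\zeta\ge0$, define for $1/r<u\le1/m$
$$z(u)=\zeta+\ln(ru),\qquad w(u)=\frac{u}{z(u)},\qquad \tau(u)=-\ln w(u).$$
These functions extend to $u=1/r$ if $\zeta>0$. The function $z$ increases from $\zeta$ to $1/m\le1$, and
$$\tau'(u)=\frac{w(u)-u}{u^2}\ge0,\qquad \tau(1/m)=0.\tag{3}$$

Now let $m$ solve $g(m)=r(\sigma+b)$, and assume $m<r$ and $\zeta>0$. Split $[1/r,1/m]$ into equal parts by points $u_0<\dots<u_K$. Put
$$t_j=\tau(u_j),\qquad w_j=w(u_j),\qquad a_j=\frac1{u_{j-1}}-\frac1{u_j}.$$

We shift the clock so that the protocol, called AlgoCode, starts at $t_0=\ln(r\zeta)<0$ and saves $X_0$. It groups pages into batches, and a page stays *enrolled* in its batch until its next overwrite. The buffer serves as a queue for the link. Page counts are rounded down.

1. At clock $t_j$, for $1\le j\le K$, enroll $\ell a_jw_j$ pages that are not currently enrolled. Queue the $k_j=\ell a_j(w_j-u_j)$ parities $\sum_i\xi_i^hx_i$, $0\le h<k_j$, of their current values. At clock $0$, enroll all remaining pages in a last batch with no parities.
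2. Ignore the first $k_j$ overwrites of pages enrolled in batch $j$. Before each later one, queue the old value.
3. From clock $\ln r$ on, whenever the queue is empty, send an enrolled page and remove it from its batch. Commit when no enrolled page or pending packet remains.

At most $k_j$ values of batch $j$ are never sent, and the parities give a Vandermonde system for them. Every page of $X_0$ belongs to a batch, so the commit is valid. We now check the resources, with all limits taken in probability.

**Pages.** Fix $K$. By the law of large numbers, batch $j$ has size $a_je^{-t}+o(1)$, uniformly over $t\in[t_j,\ln r]$. Step 1 finds enough pages if $w_j(r-1/u_j)<r$, that is, if $u_j-1/r<z(u_j)$. This holds because $\zeta>0$ and
$$\ln(ru)\ge1-\frac1{ru}\ge u-\frac1r .$$
The last batch has size $r-\sum_j a_j=m$, up to $o(1)$.

**Queue.** The amount queued by clock $t\le\ln r$ converges uniformly to
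$$\sum_{t_j\le t}a_j(w_j-u_j)+\sum_ja_j(u_j-e^{-t})^++m(1-e^{-t})^+ .$$
Now let $K$ grow slowly with $n$. The weights $a_j$ converge to the measure $du/u^2$. By (3), the first sum tends to $\min(t,0)-t_0$. The limit of the second has derivative $(1-me^{-t})^+$. The total is therefore
$$t-t_0+E(t)+o(1),\qquad E(t)=\int_0^{\max(t,0)}(me^{-x}-1)^+\,dx ,$$
uniformly in $t$. The excess $E$ increases from $0$ to $g(m)$.

We insert stalls so that the total stall at clock $t$ is $\frac{\sigma}{\sigma+b}E(t)+o(1)$, with no stall if $\sigma=0$. The stalls add up to $r\sigma+o(1)$. On any interval, the input to the queue exceeds the elapsed real time by at most $rb+o(1)$, so the queue fits in the buffer. After clock $\ln r$, enrolled pages are overwritten at a limiting rate of at most $re^{-t}\le1$, so it still fits.

**Volume.** At clock $\ln r$, an amount $1+o(1)$ is still enrolled. Up to $o(1)$, the volume is at most
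$$\ln r-t_0+g(m)+1=g(m)+1-\ln\zeta=m-\ln\Big(1-m\ln\frac rm\Big).\tag{4}$$
A shortage of pages or an overflow has probability $o(1)$. If one occurs, we take a blocking checkpoint instead. The duration is thus always bounded independently of $n$.

For copying protocols, we run pre-copy and then copy-on-write. Let $y=1-(r-m)$, and assume $y>0$. During $[\ln y,0]$, send at full speed pages whose current value is not on storage. At clock $0$, the copies still valid amount to $\int_{\ln y}^0e^t\,dt=r-m$. The other pages form a batch of size $m$ without parities. Apply step 2 to it with the same stalls, and apply step 3 from clock $\ln m$. The excess is again $E$, and the volume is
$$m-\ln y=m-\ln\big(1-(r-m)\big).\tag{5}$$

### 3.3 Lower bound

We now show that (4) and (5) are optimal. Here $m$ is a free parameter, and each of its values gives a linear inequality. We use the convention $0\ln0=0$.

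**Lemma.** *Consider the uniform workload, with storage initially empty or holding the initial state. Fix $\varepsilon>0$ and $m\in[1,r)$ with $\zeta\ge0$. There is a constant $L$ such that, for every protocol and every fixed horizon, the following holds with probability tending to $1$.*

*Whenever a state $X_s$ with $s\ge L$ is committed within the horizon, the stall $r\sigma$ and the volume $rv$ spent between clock $s-L$ and that commit satisfy $v\ge1-\varepsilon$ and*
$$\zeta\big(rv-g(m)-1+\ln\zeta\big)+\lambda\big(r(\sigma+b)-g(m)\big)\ge-\varepsilon.\tag{6}$$
*For copying protocols and $m\in(1,r)$ with $y=1-(r-m)\ge0$, the same statement holds with*
$$y\,(rv-m+\ln y)+\frac{(1-y)m}{m-1}\big(r(\sigma+b)-g(m)\big)\ge-\varepsilon.\tag{7}$$

*Proof.* Fix a small $\delta>0$. Every $s$ lies in $(s',s'+\delta]$ for some multiple $s'$ of $\delta$, and the horizon contains finitely many such multiples. It therefore suffices to treat one deterministic $s'$, which we rename clock $0$. The errors written $o(1)$ below tend to $0$ in mean and do not depend on $s$ or on the commit. We may assume that $\sigma$ is bounded by a constant depending on $r$ and $m$, since (6) and (7) are trivial otherwise.

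We compute entropies with the trace and the coins fixed, in units of $\ell\log|\mathbb F|$. They are then random variables, determined by the trace and the coins. Let $Y_t$ consist of the initial contents of storage and the packets started by clock $t$. Let $N(t,t']$ be the volume started at clocks in $(t,t']$ and before the commit under study. Inside the window of the lemma,
$$N(t,t']\le t'-t+r\sigma+o(1).\tag{8}$$

For $t\le0$ and $0<q\le e^{-t}$, let
$$i_t(q)=I(Y_t;X_{-\ln q})\in[0,r]$$
be what the data sent by clock $t$ reveals about a later state. We need three properties of this function.

**Sending.** For $t<t'\le0$ and $q\le e^{-t'}$, the chain rule gives
$$i_t(q)\le i_{t'}(q)\le i_t(q)+N(t,t'].\tag{9}$$

**Convexity.** Let $A$ be the set of pages not overwritten in $(t,-\ln q]$. Values written after $t$ are independent of $(X_t,Y_t)$. Hence $i_t(q)=J(A)$, where $J(A)=I(Y_t;X_t^A)$ and $X_t^A$ is the restriction of $X_t$ to $A$.

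The set function $J$ depends only on the coins and the trace up to $t$. Given these, $A$ contains each page independently with probability $p=qe^t$. For $k\notin A$,
$$J(A\cup\{k\})-J(A)=1/\ell-H(X_t^k\mid Y_t,X_t^A).$$
This increment lies in $[0,1/\ell]$ and is nondecreasing in $A$.

Let $f_t(q)=\mathbb E_AJ(A)$, a polynomial in $q$. Its second derivative in $p$ is a sum of expected mixed second differences of $J$, so $f_t$ is convex. By the Efron–Stein inequality [16], a function of $n$ independent variables, each of which can change it by at most $c$, has variance at most $nc^2$. Therefore
$$\mathbb E\,|i_t(q)-f_t(q)|\le r/\sqrt n.\tag{10}$$

**Recoverability.** For $0<q\le1$, we claim that
$$i_0(1)-i_0(q)\ge r(1-q)-N(0,-\ln q]-rb-r\delta-o(1),\tag{11}$$
$$i_0(1)\ge r-N(0,\infty)-r\delta-o(1).\tag{12}$$

Put $x=-\ln q$. Since $Y_0$ and $X_x$ are independent given $X_0$, the left side of (11) equals
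$$H(X_0\mid X_x)-H(X_0\mid X_x,Y_0).$$
The first term is the amount overwritten in $(0,x]$, which is $r(1-q)+o(1)$. If $x<s$, the second term is at most $r\delta+o(1)$.

If $x\ge s$, then $X_s$ is a function of $X_x$, $Y_0$, the buffer at clock $x$, the packets counted in $N(0,x]$, and the values written after $x$. These last values are independent of $X_s$ and the other arguments jointly, so they can be omitted. Thus
$$H(X_s\mid X_x,Y_0)\le rb+N(0,x]+o(1).$$
Adding $H(X_0\mid X_s)\le r\delta+o(1)$ proves (11). Inequality (12) follows in the same way, because $Y_0$ and the packets counted in $N(0,\infty)$ determine $X_s$.

For $L_0\ge\ln(r/\delta)$, at most an amount $\delta+o(1)$ survives from clock $-L_0$ to clock $0$. So $i_0(1)\le\delta+N(-L_0,0]+o(1)$ by (9). With (12), this gives $v\ge1-\varepsilon$ for small $\delta$, whatever the stall.

**The potential.** For a function $f$, let
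$$\Phi_u(f)=z(u)\,f(w(u))-\int_{1/r}^uf(q)\,\frac{dq}{q}.$$
We have $z'=1/u$ and $zw'=(u-w)/u$. If $f$ is convex and differentiable, it follows that
$$\frac{d}{du}\Phi_u(f)=\frac{f(w)+(u-w)f'(w)-f(u)}{u}\le0.\tag{13}$$
We bound $\Phi_{1/m}(i_0)$ from above and from below.

Take $\delta<\lambda$. Choose a new partition $u_0<\dots<u_K=1/m$ with $z(u_0)=\zeta+\delta$ and $z(u_{j+1})-z(u_j)\le\delta$. Let $t_j=\tau(u_j)$, so that $t_K=0$ and $|t_0|\le\ln(1/\delta)$. Set $L_0=|t_0|+\ln(r/\delta)$ and $L=L_0+\delta$.

Using (9), and then (10) and (13), we get
$$\begin{aligned}\Phi_{u_{j+1}}(i_{t_{j+1}})&\le\Phi_{u_{j+1}}(i_{t_j})+z(u_{j+1})N(t_j,t_{j+1}]\\&\le\Phi_{u_j}(i_{t_j})+z(u_{j+1})N(t_j,t_{j+1}]+o(1).\end{aligned}$$
Only an amount $\delta+o(1)$ survives from $-L_0$ to $t_0$. The initial potential therefore satisfies
$$\Phi_{u_0}(i_{t_0})\le(\zeta+\delta)\,I(Y_{t_0};X_{t_0})\le\zeta N(-L_0,t_0]+O(\delta)+o(1).$$
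We sum over $j$, using $z(u_{j+1})\le\zeta+2\delta+\int_{u_0}^{u_j}dq/q$ and bounding $2\delta N(t_0,0]$ by (8). This yields
$$\Phi_{1/m}(i_0)\le\zeta N(-L_0,0]+\int_{u_0}^{1/m}N(\tau(q),0]\,\frac{dq}{q}+O\big(\delta\ln\tfrac1\delta\big)+o(1).\tag{14}$$

On the other hand, $w(1/m)=1$ and $z(1/m)=\zeta+\lambda$, so
$$\Phi_{1/m}(i_0)=\zeta\,i_0(1)+\int_{1/r}^{1/m}\big(i_0(1)-i_0(q)\big)\frac{dq}{q}.$$
Since $\zeta r+\int_{1/r}^{1/m}r(1-q)\,dq/q=1$, inequalities (11) and (12) give
$$\Phi_{1/m}(i_0)\ge1-\zeta N(0,\infty)-\int_{1/r}^{1/m}N(0,-\ln q]\,\frac{dq}{q}-\lambda rb-O(\delta)-o(1).\tag{15}$$

For each $q$, the packets counted in the integrands of (14) and (15) are distinct. They lie in $(\tau(q),-\ln q]$, an interval of length $-\ln z(q)$. We apply (8) and substitute $dz=dq/q$ to obtain
$$\zeta rv+\lambda r(\sigma+b)\ge1+\int_\zeta^{1/m}\ln z\,dz-O\big(\delta\ln\tfrac1\delta\big)-o(1).$$
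The main term on the right equals $g(m)/m+\zeta-\zeta\ln\zeta$. As $1/m=\zeta+\lambda$, this is (6) when $\delta$ is small enough.

**Copying protocols.** Here $J(A)$ counts the pages of $A$ whose current value is in $Y_t$, so $f_t$ is linear. Let $\kappa_t=I(Y_t;X_t)$. By (10), $i_t(q)=qe^t\kappa_t+o(1)$. Then (9) gives
$$e^{t'}\kappa_{t'}\le e^t\kappa_t+e^{t'}N(t,t']+o(1).$$

Take $L_0=\ln(r/\delta)$ and $L=L_0+\delta$. Split the stall $r\sigma$ into $S^-$, spent up to clock $0$, and $S^+$, spent afterwards. Inequality (8) holds with $S^-$ or $S^+$ on the corresponding side of $0$. Summing over a grid of mesh at most $\delta$ on $[-L_0,0]$ gives, up to $O(\delta)+o(1)$,
$$\begin{aligned}\kappa_0&\le\int_0^1N\big(\max(\ln x,-L_0),0\big]\,dx\\&\le yN(-L_0,0]+1-y+y\ln y+(1-y)S^-.\end{aligned}$$
The last step uses (8) for $x\ge y$. Up to the same errors, (12) and (11) at $q=1/m$ read
$$r-\kappa_0\le N(0,\infty),\qquad r-\kappa_0\le\frac m{m-1}\big(\ln m+S^++rb\big).$$
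Add the three inequalities with weights $1$, $y$ and $1-y$. Substituting $r=m+1-y$ and $\ln m=m-1-g(m)$ gives (7). ∎

### 3.4 The trade-off

**Theorem 2.** *Consider the uniform workload with $r>1$. Let $\sigma,b\ge0$, and let $m\ge1$ solve $g(m)=r(\sigma+b)$. The pair $(\sigma,v)$ is achievable if and only if $v\ge V(\sigma)$, where*
$$V(\sigma)=\begin{cases}1&\text{if } r\le m,\\[1mm]\dfrac{m-\ln\big(1-m\ln(r/m)\big)}{r}&\text{if } m<r<me^{1/m},\\[2mm]\infty&\text{if } r\ge me^{1/m}.\end{cases}$$
*For copying protocols, replace $m\ln(r/m)$ by $r-m$, and $me^{1/m}$ by $m+1$.*

*Proof.* The protocols of Sections 3.1 and 3.2 achieve these values.

Conversely, we may let any protocol idle until clock $L$ before it starts. An achievable pair therefore satisfies $v\ge1$, and satisfies (6) with $\varepsilon=0$ for every admissible parameter $m'$. In the second case of the formula, take $m'=m$.

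In the third case, $\zeta(m')=1/m'-\ln(r/m')$ is increasing on $[1,r]$ and has a root $m_*\in[m,r)$. For $m'\in(m_*,r)$ we have $r(\sigma+b)\le g(m')$, so (6) gives $rv\ge-\ln\zeta(m')$. This bound diverges as $m'\downarrow m_*$.

For copying protocols, argue in the same way with (7) and $y$, letting $m'\downarrow1$ if $m=1$ and $r<2$. ∎

When $\sigma=b=0$ we have $m=1$, which gives the thresholds $e$ and $2$. The uniform workload is also the hardest one with independent writes at known rates.

**Corollary.** *Suppose that pages are overwritten by independent Poisson processes with known rates of average at most $r/C$. If $V(\sigma)<\infty$ and $\varepsilon>0$, then $(\sigma,V(\sigma)+\varepsilon)$ is achievable with a buffer of $(b+\varepsilon)n$ pages.*

*Proof.* In our units the average rate is at most $1$. Fix a small $\gamma$ with $1/\gamma$ an integer. At most $\gamma n$ pages have a rate above $1/\gamma$. Raise every other rate to the next positive multiple of $\gamma$ by simulating extra writes, and group the pages by rate. Classes with fewer than $\gamma^3n$ pages contain at most $\gamma n$ pages in all. Copy these two exceptional sets to the buffer at clock $0$, and send them last.

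Give a remaining class of $n_j$ pages and rate $\rho_j$ a share $n_j\rho_j/((1+\gamma)n)$ of the link. The shares add up to at most $1$, and each class is a uniform workload with ratio $r'=(1+\gamma)r$. Run AlgoCode on every class with parameter $\min(m,r)$, which is admissible for small $\gamma$. The classes share the queue and the clock $0$. Step 3 starts once every class has reached it.

Together, the classes exceed their shares by at most $ng(m)/r'+o(n)\le(\sigma+b)n+o(n)$ packets. Stalls and buffer absorb this excess as before. By (4), the volume tends to $V(\sigma)$ as $\gamma\to0$. ∎

## 4. Optimal checkpointing period

We return to the original time units and to the uniform workload. Define the least cost of a checkpoint as
$$\Gamma_\beta=\inf\{\sigma+\beta V(\sigma):\ \sigma\ge0,\ V(\sigma)<\infty\}.$$

**Upper bound.** Fix $\sigma$ with $V(\sigma)<\infty$, and run the corresponding protocol once every $T$ work units. Each run lasts $O(C)$, so the waste is at most
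$$\frac{(\sigma+\beta V(\sigma))\,C}{T}+(1+\alpha)\frac{T/2+O(C)}{\mu}.\tag{16}$$
When $\sigma+\beta V(\sigma)>0$, the leading terms are minimized by $T=\sqrt{2(\sigma+\beta V(\sigma))C\mu/(1+\alpha)}$.

**Lower bound.** Fix $0<\Gamma'<\Gamma_\beta$. We claim that there is a window length $L=O(C)$ for which, with probability tending to $1$, every commit covered by the lemma has $\sigma+\beta v\ge\Gamma'$.

- If $\beta>0$, the triangle $\{\sigma,v\ge0:\ \sigma+\beta v\le\Gamma'\}$ is compact. By the proof of Theorem 2, each of its points strictly violates $v\ge1$ or an inequality (6) with $\varepsilon=0$. Finitely many of these inequalities, with a common $\varepsilon>0$, therefore exclude the triangle. Take the largest of their window lengths.
- If $\beta=0$, then $\Gamma_0=g(m_*)/r-b$, where $\zeta(m_*)=0$. Apply (6) with parameter $m_*$.

An arbitrary protocol may interleave its checkpoints, so we select some with disjoint windows. Let $c_0=0$, and let $c_{j+1}$ be the clock of the first commit of a state $X_s$ with $s>c_j+L$. Suppose that the run contains $k$ such commits. Their windows lie in the disjoint intervals $(c_j,c_{j+1}]$, so together they cost at least $k\Gamma'C$.

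From $c_j$ until the next selected commit, or until the end of the run, the age at clock $t$ is at least $t-c_j-L$. By the Cauchy–Schwarz inequality, the average age is at least $T_{\rm base}/(2k+2)-L$. The waste of the run is thus at least
$$\frac{k\Gamma'C}{T_{\rm base}}+\frac{1+\alpha}{\mu}\Big(\frac{T_{\rm base}}{2k+2}-L\Big)\ge\sqrt{\frac{2(1+\alpha)\Gamma'C}{\mu}}-\frac{\Gamma'C}{T_{\rm base}}-\frac{(1+\alpha)L}{\mu}.$$
We let $n$, $T_{\rm base}$ and $\mu$ tend to infinity in this order, and then let $\Gamma'$ tend to $\Gamma_\beta$. The same argument applies to copying protocols, with (7) in place of (6). We have proved the following.

**Theorem 3.** *Fix $r>1$ and $b,\alpha,\beta\ge0$. As $\mu/C\to\infty$, the optimal waste (1) for the uniform workload, over all protocols of Section 2.1, is*
$$\Big(\sqrt{2(1+\alpha)\Gamma_\beta}+o(1)\Big)\sqrt{C/\mu}.$$
*The same holds among copying protocols, with their function $V$.*

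### 4.1 Execution time

For $\alpha=\beta=0$, the constant $1-\omega$ of [1] is replaced by
$$\Gamma_0=\big(g(m_*)/r-b\big)^+.$$
Here $m_*=1$ if $r\le e$, and otherwise $m_*>1$ solves $m_*e^{1/m_*}=r$. For copying protocols, $m_*=\max(1,r-1)$.

Take $b=0$ and $2<r<e$. The optimal waste of copying protocols is then $\Theta(\sqrt{C/\mu})$. AlgoCode has $V(0)<\infty$, so (16) with $\sigma=0$ and $T=O(C)$ gives a waste of $O(C/\mu)$.

### 4.2 Energy consumption

Let $\beta>0$, and suppose that (2) gives $\omega<1$. In the second case of Theorem 2, differentiation gives
$$r\,\frac{d}{dm}(\sigma+\beta V)=\Big(1-\frac1m\Big)\Big(1+\beta-\frac{\beta}{1-m\ln(r/m)}\Big).$$
The quantity $m\ln(r/m)$ decreases with $m$ on this range, because $\ln(r/m)<1/m\le1$. The optimum is therefore given by
$$m\ln\frac rm=\frac1{1+\beta}$$
if this equation has a solution in the range with $\sigma\ge0$, and by $\sigma=0$ otherwise. In both cases $V>1$. However expensive I/O may be, the energy-optimal checkpoint sends more data than the memory holds.

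## 5. Experiments

We evaluate the formulas with $b=0$. No simulation is involved. The table gives the best overlap (2) for the checkpoint of [1], and the volume needed to reach full overlap.

| $r$ | Best $\omega$ in (2) | Volume, copying | Volume, coding |
|---|---|---|---|
| 1.5 | 0.94 | 1.13 | 1.01 |
| 1.9 | 0.86 | 1.74 | 1.07 |
| 2 | 0.85 | impossible | 1.09 |
| 2.5 | 0.77 | impossible | 1.39 |
| 2.7 | 0.74 | impossible | 2.22 |

At $r=2$, copying can no longer hide a checkpoint, while coding hides it with 9% more I/O.

The main scenario of [1] has $\omega=1/2$, $\alpha=1$ and $\beta=10$. By (2), this overlap corresponds to $r\approx5.36$. The percentages below compare leading terms as $\mu/C\to\infty$.

- **Time.** The stall drops from $0.5C$ to $0.4C$ with a volume of $1.06$, and to $0.35C$ with a volume of $1.26$. The volume diverges as $\sigma$ approaches $\Gamma_0\approx0.334$. The time waste of [1] can thus be reduced by about 18%, and no further.
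- **Energy.** The checkpoint of [1] has cost $\sigma+\beta v=10.5$, while $\Gamma_{10}\approx10.493$. No protocol in our model reduces its energy waste by as much as 0.04%.

## 6. Conclusion

For incompressible data under uniformly random writes, we have determined the overlap that a checkpoint can reach for each buffer size and I/O volume. Coding moves the threshold for full overlap with a sublinear buffer from $r=2$ to $r=e$, and no protocol in the model goes further. The same trade-off gives the optimal leading constants in the time and energy formulas of [1].

The lower bounds remain valid if encoding and write interception have a cost, but the gains would then be smaller. Two natural next steps are to include these costs, and to find the exact trade-off for correlated writes when the protocol may choose which state to save.
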